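# Limits of Convolutional Spike-triggered Covariance Analysis for Neural Subunit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic subunit models with an exponential output nonlinearity and Poisson spiking can be fit from the spike-triggered average (STA) and covariance (STC). For Gaussian stimuli, this approach has been described as asymptotically efficient. Here we show that no estimator based on these moments attains even the root-$N$ rate once the spike-triggered variance in some direction exceeds twice the raw variance. If the largest variance ratio is $1/(1-c)$, with $1/2<c<1$, the best error from $N$ independent stimuli of fixed dimension is $N^{-(1-c)+o(1)}$. The lower bound holds even when one pooling weight is the only unknown. We then determine how many additional moments repair the loss. Spike-triggered moments give the rate $N^{-1/2+o(1)}$ exactly when their order reaches $(c-\frac12-o(1))\log N$. Adding raw stimulus moments to the STA and STC does not improve the exponent until order $\frac12\log N$. For nonnegative pooling weights, they restore full efficiency beyond a second explicit multiple of $\log N$, which is sharp. In both settings we obtain the optimal exponent at every intermediate order.

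## 1 Introduction

A basic task in sensory neuroscience is to infer a neuron's stimulus selectivity from its responses to noise. Spike-triggered methods reduce a long recording to a few moments, from which a model can be fit cheaply [1–3]. Subunit models describe selectivity by pooling shifted copies of a nonlinear filter, and they give a compact account of responses in primary visual cortex [4]. Wu, Park and Pillow [5] connected these two ideas. They fit a quadratic subunit model by a convolutional decomposition of the STA and STC, and stated that the resulting estimator is asymptotically efficient for Gaussian stimuli and an exponential output nonlinearity.

Several studies bear on the statistical cost of such reductions. Ramirez and Paninski [6] showed that in Gaussian linear regression, maximizing the expected log-likelihood inflates the asymptotic error by a constant factor. Polynomial approximations of the likelihood supplement spike-triggered moments with raw stimulus moments [7, 8]. For Poisson regression with bounded covariates, the approximation error decays exponentially in the degree [7]. Suitably weighted moments are nearly efficient in certain latent-variable models at low signal-to-noise ratio [9], and truncated moments can recover convolutional filters when the response has four finite moments [10]. On the negative side, no small data structure approximates all values of the Poisson likelihood on worst-case data [11].

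However, these results do not say how well the best function of the moments can do. The question is especially natural for subunit models. The STC has order $d^2$ entries, while one subunit type has order $d$ parameters, so an estimator might use the surplus entries to cancel noise.

We show that this cannot improve the error exponent when the spike-triggered variance is more than doubled in some direction. In that regime the efficiency claim of [5] fails for every estimator based on the STA and STC, and the least squares estimator of [5] already has the best possible exponent. We also find the exact exponents when either kind of moment is retained to an order proportional to $\log N$. For raw moments, the matching upper bound assumes a positive semidefinite quadratic form. The lower bounds are in total variation, so they allow arbitrary nonlinear processing of moments known to infinite precision.

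The proofs reduce estimation to weighted polynomial approximation. Polynomial approximation is an established source of statistical lower bounds [12], and our extremal estimates follow the methods of weighted potential theory [13]. The main additional step is to show that the distribution of the moments is almost band-limited, and to describe its frequency band by polynomial inequalities.

## 2 Subunit Model

We observe $N$ independent frames $(x_i,y_i)$, with

$$x_i\sim\mathcal N(0,I_d),\qquad y_i\mid x_i\sim\mathrm{Poiss}(\lambda(x_i)),\qquad \lambda=e^h,\qquad h(x)=\tfrac12x^\top Cx+b^\top x+a. \tag{1}$$

The subunit model of [5] sets

$$C=\sum_jK_j^\top\operatorname{diag}(\mathbf w_j)K_j,\qquad b=\sum_jK_j^\top\mathbf w_j, \tag{2}$$

where the rows of $K_j$ are shifts of the filter $\mathbf k_j$, and $\mathbf w_j$ holds the pooling weights. Any known nonsingular stimulus covariance reduces to (1) by whitening. The dimension $d$ is fixed throughout.

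Let $\phi(x)$ list the monomials of degree at most two. We identify $h$ with its coefficient vector, whose Euclidean norm is $\|h\|$. Let $c$ be the largest eigenvalue of $C$. The mean rate is finite when $c<1$, and the spike-triggered ensemble is then Gaussian with covariance $(I-C)^{-1}$.

**Assumption 1.** *The largest eigenvalue satisfies $\frac12<c<1$. We write $\beta=c-\frac12$.*

Our lower bounds hold at every such $h$. Our upper bounds are uniform over

$$\mathcal H=\{h:\|h\|\le M,\ C\preceq cI\}\qquad\text{or}\qquad \mathcal H^+=\{h\in\mathcal H:C\succeq0\},$$

where the bounds $M$ and $c$ are known. Nonnegative pooling weights give $C\succeq0$.

## 3 Estimators for Subunit Model

**Maximum Likelihood Estimator**

Let $h_{\rm MLE}$ maximize the likelihood of the full recording over all quadratics. The Fisher information $\mathbb E[\lambda\phi\phi^\top]$ is finite for every $c<1$, and the error is $O_P(N^{-1/2})$.

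**Estimators Based on the STA and STC**

The expected log-likelihood and least squares estimators of [5] use only $\sum_i y_i\phi(x_i)$, which encodes the spike count, STA and STC.

For $c<\frac12$, the usual sandwich formula applies to the first estimator at a regular parameter $\theta$. It gives covariance $F^{-1}+F^{-1}VF^{-1}$, where $F$ is the Fisher information and $V=\operatorname{Cov}(\lambda\nabla_\theta h)$. This is a constant-factor loss, as in [6].

Under Assumption 1, $y\phi(x)$ has infinite variance, but it has finite moments of every order below $1/c$. The Marcinkiewicz–Zygmund law gives its sample mean an error $O_P(N^{c-1+\epsilon})$ for every $\epsilon>0$. The closed-form estimate of $(C,b)$ is a smooth function of this mean, and least squares projection onto (2) at most doubles its error.

**General Moment-based Estimators**

We allow any function of $N$ and the summary

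$$S=\Big(\ \big(\textstyle\sum_i y_ix_i^\alpha\big)_{|\alpha|\le m},\ \ \big(\sum_i x_i^\alpha\big)_{1\le|\alpha|\le\ell}\ \Big). \tag{3}$$

Here $\alpha$ is a multi-index, $m$ is the order of the spike-triggered moments, and $\ell$ is the order of the raw moments. Convolutional STC has $m=2$ and $\ell=0$. We write $P_h$ for the law of $S$, and $L=\log N$.

**Assumption 2.** *The orders satisfy $m\ge2$, $m/L\to\mu$ and $\ell/L\to\nu$, with $0\le\mu,\nu<\infty$.*

If $\mathrm{TV}(P_h,P_{h'})\to0$, every estimator errs by at least $\|h-h'\|/2$, with probability at least $\frac12-o(1)$, under one of the two models. We prove this for all sufficiently close $h'$, in every direction. Since (2) is locally Lipschitz, the lower bounds apply to each subunit parameter even when all the others are known. The upper bounds transfer by nearest-point projection to any compact parameter set on which the parameterization has a Lipschitz inverse.

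## 4 Optimal Rates

We write $X\lesssim Y$ when $X\le N^{o(1)}Y$, uniformly in the points and polynomials under discussion. Define

$$u(x)=\tfrac12|x|^2,\qquad g(x)=\tfrac12x^\top(cI-C)x\ge0,\qquad U=L+\sqrt L,$$

$$B=\{x:u(x)\le U\},\qquad G=\{x\in B:g(x)\le cU\}.$$

The set $G$ is convex and symmetric. On $B$ we have

$$\lambda=e^{cu-g+O(\sqrt L)}. \tag{4}$$

All $N$ stimuli lie in $B$ with probability $1-o(1)$, whatever $h$ is. In the proofs we therefore condition the stimulus distribution on $B$. Both the volume of $B$ and $\sup_B\|\phi\|$ are $N^{o(1)}$.

### 4.1 Reduction to Polynomial Inequalities

Call a pair of real polynomials $(q,p)$ *admissible* if $\deg q\le m$, $\deg p\le\ell$, and

$$\lambda q^2\le e^u,\qquad|\lambda q-p|\le e^{u/2}\qquad\text{on }G. \tag{5}$$

These inequalities limit the two sources of noise in $yq(x)-p(x)$, namely spiking and stimulus sampling. Let

$$H(h)=\sup\{\lambda(x)e^{-u(x)}|q(x)|:\ x\in G,\ (q,p)\text{ admissible}\}.$$

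**Proposition.** *Suppose Assumptions 1–2 hold and $h'\to h$ as $N\to\infty$. Put $h_\tau=h+\tau(h'-h)$. Then*

$$\mathrm{TV}(P_h,P_{h'})\le o(1)+N^{o(1)}\|h'-h\|\Big(N^{1-c}+N^{1/2}\sup_{0\le\tau\le1}H(h_\tau)\Big). \tag{6}$$

When working at $h_\tau$, we use its own $\lambda,c,g$ and $G$. Its largest eigenvalue differs from that of $h$ by $o(1)$. This changes the exponents below by $o(1)$, uniformly in $\tau$.

*Proof.* Let $\psi(x)$ be the change in $S$ caused by one extra spike at stimulus $x$. Differentiating the Poisson probabilities gives, for any $0\le f\le1$,

$$\frac{d}{d\tau}\mathbb E f(S)=N\,\mathbb E\Big[\lambda(x_1)\,(h'-h)(x_1)\,\big(f(S+\psi(x_1))-f(S)\big)\Big].$$

Let $S'$ summarize the other $N-1$ frames, and let $\delta(x)$ be the total variation distance between the laws of $S'$ and $S'+\psi(x)$. Conditioning on the first frame gives

$$\Big|\frac{d}{d\tau}\mathbb E f(S)\Big|\lesssim N\|h'-h\|\sup_B\lambda e^{-u}\delta.$$

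On $B\setminus G$, we have $\delta\le1$ and, by (4), $\lambda e^{-u}\lesssim N^{-c}$. On $G$, Lemmas 2 and 3 in the appendix give $\lambda e^{-u}\delta\lesssim N^{-1/2}H(h_\tau)+N^{-2}$. Integrating over $\tau$ proves (6). $\square$

### 4.2 Rates for Spike-triggered Moments

Define

$$\gamma(\mu)=\beta\big[r-(1-r^2)\operatorname{artanh}r\big],\qquad r=\sqrt{\max(0,1-\mu/\beta)}, \tag{7}$$

with $\gamma(0)=\beta$ by continuity. This function is positive for $\mu<\beta$ and zero for $\mu\ge\beta$.

**Theorem 1.** *Suppose Assumptions 1–2 hold, and let $\epsilon>0$.*

*(a) If $\mu/\beta+5\nu<1$, then $\mathrm{TV}(P_h,P_{h'})\to0$ uniformly over $\|h'-h\|\le N^{-1/2+\gamma(\mu)-\epsilon}$.*

*(b) For every $\mu$, some estimator using only the spike-triggered moments satisfies $\|\hat h-h\|\le N^{-1/2+\gamma(\mu)+\epsilon}$ with probability tending to one, uniformly over $\mathcal H$.*

In particular, all moments of both kinds up to order $o(\log N)$ give the same rate, $N^{c-1+o(1)}$, as the STA and STC.

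*Proof of (a).* Since $\gamma\le\beta$, it suffices by (6) to prove $H\lesssim N^{-\gamma}$. Fix an admissible pair.

We first remove $p$ from the outer part of $G$. By (4) and (5), $|p|\lesssim e^u$ on $G$. Suppose $\ell\ge1$ and take $x\in G$ with $u=u(x)\ge5\ell$. On the line through $0$ and $x$, the points of norm at most $\sqrt\ell$ lie in $G$, and $|p|\lesssim e^{\ell/2}$ there. Chebyshev's growth inequality (Section 7.1) gives

$$|p(x)|\lesssim e^{\ell/2}\big(2|x|/\sqrt\ell\big)^\ell=(8eu/\ell)^{\ell/2}\le e^{u/2},$$

because $\log(8es)\le s$ for $s\ge5$. If $\ell=0$, then $p$ is constant and $|p|\lesssim1$. Put $U_1=U-m/\beta$. By hypothesis $U_1\ge5\ell$ for large $N$, so

$$\lambda|q|\lesssim e^{u/2}\qquad\text{on }G\cap\{u\ge U_1\}. \tag{8}$$

On this set, $\lambda e^{-u}|q|\lesssim e^{-U_1/2}\lesssim N^{-r^2/2}$. This is enough, since $\gamma\le\beta r^3\le r^2/2$.

Now take $x\in G$ with $u(x)<U_1$. Let $\mathbf e$ be a unit top eigenvector of $C$, and let $x_\perp$ be the component of $x$ orthogonal to it. The function $g$ is constant on the line $x_\perp+t\mathbf e$. The expression

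$$Q(v)=q(x_\perp+t\mathbf e)^2+q(x_\perp-t\mathbf e)^2,\qquad v=\tfrac12(|x_\perp|^2+t^2),$$

is a polynomial of degree at most $m$ in $v$. By (4) and (8), $Q(v)\lesssim e^{2g-2\beta v}$ on $[U_1,U]$.

Set $v(z)=U-m(z+1)^2/(4\beta z)$, which maps the unit circle onto $[U_1,U]$. The function

$$Q(v(z))\,z^{-m}\exp(2\beta U-m-m/z)$$

is analytic for $|z|\ge1$, including at infinity. On the unit circle its modulus is $Q(v)e^{2\beta v}\lesssim e^{2g}$. The maximum principle gives, for real $z\ge1$,

$$|Q(v(z))|\lesssim\exp\big(2g-2\beta U+m(1+1/z+\log z)\big).$$

The right side increases with $z$, while $v(z)$ decreases from $U_1$. We reach $v=0$ at $z=(1+r_N)/(1-r_N)$, where $r_N=\sqrt{U_1/U}\to r$. There the exponent equals

$$2g-2\beta U\big[r_N-(1-r_N^2)\operatorname{artanh}r_N\big].$$

Hence $|q(x)|\lesssim e^gN^{-\gamma}$. Since $\lambda e^{-u}\lesssim e^{-g}$, we obtain $H\lesssim N^{-\gamma}$.

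*Proof of (b).* We construct a polynomial weight that suppresses large stimuli. Let $n=\lfloor\frac12\min(m-2,\beta(U-1))\rfloor$. Define the monic Hermite polynomials by $\pi_0=1$, $\pi_1=t$ and $\pi_{j+1}=t\pi_j-\frac j2\pi_{j-1}$. Put

$$Q(v)=\frac{2^n}{n!}\pi_n(t)^2,\qquad t=\sqrt{\beta(U-v)}.$$

This is a polynomial of degree $n$ in $v$. Indritz's inequality [14], $2^n\pi_n(t)^2/n!\le e^{t^2}$ for real $t$, gives $0\le Q(v)\le e^{\beta(U-v)}$ on $[0,U]$.

For $v\in[0,1]$ and $1\le j\le n$, let $r_j=\sqrt{1-2j/t^2}$. Induction on the recurrence gives $\pi_j/\pi_{j-1}\ge t(1+r_j)/2$. Therefore

$$\log Q(v)\ge\sum_{j=1}^n\log\frac{1+r_j}{1-r_j}=\beta L\int_0^{1-r^2}\operatorname{artanh}\sqrt{1-s}\,ds+o(L)=(\beta-\gamma+o(1))L.$$

The weight $W=Q/\min_{[0,1]}Q$ thus satisfies $W\ge1$ on $[0,1]$ and $0\le W(v)\lesssim N^\gamma e^{-\beta v}$ on $[0,U]$.

Since $2n+2\le m$, the statistic

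$$T=\frac1N\sum_iy_i\,W(u(x_i))\,\phi(x_i) \tag{9}$$

is a function of the spike-triggered moments. Its mean is $\Psi(h)=\mathbb E[e^hW(u)\phi]$. Its total variance is at most

$$N^{-1}\,\mathbb E\big[(\lambda+\lambda^2)W(u)^2\|\phi\|^2\big]\lesssim N^{-1}\sup_{0\le v\le U}e^{2\beta v}W(v)^2\lesssim N^{2\gamma-1}.$$

The region $u\le1$ alone bounds the Jacobian $\mathbb E[e^hW(u)\phi\phi^\top]$ below by $c_0I$ on $\mathcal H$, with $c_0>0$ independent of $N$. As $\mathcal H$ is convex, $\|\Psi(h)-\Psi(h')\|\ge c_0\|h-h'\|$. A minimizer $\hat h$ of $\|T-\Psi(\cdot)\|$ over $\mathcal H$ therefore has error at most $2\|T-\Psi(h)\|/c_0$. The variance bound completes the proof. $\square$

### 4.3 Rates with Raw Stimulus Moments

Given the stimuli, the spike count, STA and STC are sufficient. The loss in Theorem 1 therefore comes from discarding the stimuli, and one may try to repair it with raw moments, as in [7, 8]. Define

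$$\eta(\nu)=\frac14\min_{0<\zeta\le1}\Big[2c-1+2\nu\log\zeta+\frac c\zeta-(1-c)\zeta\Big]. \tag{10}$$

For $\nu\le\frac12$, the minimum is at $\zeta=1$ and $\eta=\beta$. For $\nu>\frac12$, it is at the unique $\zeta\in(0,1)$ with

$$c/\zeta+(1-c)\zeta=2\nu. \tag{11}$$

In this range $\eta$ decreases continuously and strictly to $-\infty$. Let $\nu_*(c)$ be its zero.

**Theorem 2.** *Suppose Assumptions 1–2 hold with $m$ fixed, and let $\epsilon>0$.*

*(a) $\mathrm{TV}(P_h,P_{h'})\to0$ uniformly over $\|h'-h\|\le N^{-1/2+\eta(\nu)-\epsilon}$.*

*(b) Some function $\hat h$ of $S$ satisfies $\|\hat h-h_{\rm MLE}\|\le N^{-1/2+\eta(\nu)+\epsilon}$ with probability tending to one, uniformly over $\mathcal H^+$.*

*(c) If $\nu$ exceeds a constant depending on $M$ and $d$, some function of $S$ equals $h_{\rm MLE}+o_P(N^{-1/2})$, uniformly over $\mathcal H$.*

On $\mathcal H^+$, every estimator thus loses a power of $N$ when $\nu<\nu_*(c)$, and one estimator is asymptotically equivalent to the MLE when $\nu>\nu_*(c)$. The proof is in Sections 7.3 and 7.4.

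## 5 Examples

### 5.1 Pooling weak subunits

Overlap can produce Assumption 1 even when each subunit is weak. Take the dimensions used in the simulations of [5], with an 8-element filter and 33 pooling weights. Choose $\mathbf k=8^{-1/2}(1,\dots,1)$ and set every weight to $0.1$. Each subunit alone contributes an eigenvalue of $0.1$, but

$$0.73<0.1\cdot\frac{243}{33}=0.1\,\frac{\|K^\top\mathbf 1\|^2}{\|\mathbf 1\|^2}\le c\le0.1\,\|\mathbf k\|_1^2=0.8.$$

By Theorem 1, changing any weight by $N^{-0.27}$ is asymptotically undetectable from moments of any fixed order. The full recording detects any change much larger than $N^{-1/2}$.

### 5.2 Increasing the order

For $c=\frac34$, formulas (7) and (10) give the following optimal rates on $\mathcal H^+$. Exponents are rounded and factors $N^{o(1)}$ are omitted.

| Spike-triggered order $m$ | Raw order $\ell$ | Error |
|---|---|---|
| fixed | fixed | $N^{-0.25}$ |
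| $\frac18\log N$ | $0$ | $N^{-0.43}$ |
| $\frac14\log N$ | $0$ | $N^{-0.5}$ |
| $2$ | $\frac12\log N$ | $N^{-0.25}$ |
| $2$ | $\log N$ | $N^{-0.39}$ |
| $2$ | $1.22\log N$ | efficient |

### 5.3 Windowed statistics

The obstruction is specific to moments, and other single-pass summaries avoid it. Replacing $W(u)$ in (9) by $e^{-u/2}$ gives bounded variance per frame on $\mathcal H$. The same argument then yields error $O_P(N^{-1/2})$ while storing as many numbers as ordinary STC analysis. This is similar in spirit to truncation [10]. Theorem 1 shows that the window must be applied before the frames are summed, since no later processing of the STA and STC can reproduce its effect.

## 6 Conclusion

We determined the best error exponent available from the STA and STC in the exponentiated-quadratic Poisson model with Gaussian stimuli, when the spike-triggered variance is more than doubled in some direction. Convolutional structure does not improve this exponent. Recovering the parametric exponent from moments requires order $\log N$. We found the sharp constant for spike-triggered moments and, when $C\succeq0$, for raw moments.

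These results are asymptotic in $N$ at fixed dimension. They depend on the unbounded exponential nonlinearity assumed in [5], and make no claim about saturating neurons. Two exact exponents remain open: the case where both orders grow like $\log N$, with $\mu<\beta$, outside the range of Theorem 1(a), and the case of raw moments with indefinite $C$.

## 7 Appendix

### 7.1 Polynomial Inequalities

We use three classical facts about a real polynomial $f$ of degree at most $n$.

- **Markov [15].** On a unit cube, $\sup|\partial_if|\le2n^2\sup|f|$.
- **Chebyshev [15].** In one variable, $|f(t)|\le(|t|+\sqrt{t^2-1})^n\sup_{[-1,1]}|f|$ for real $|t|\ge1$.
- **Remez–Brudnyi–Ganzburg [16].** If $E$ is a subset of a unit cube $J$ with volume $|E|>0$, then $\sup_J|f|\le(4d/|E|)^n\sup_E|f|$.

**Lemma 1.** *There is a constant $\kappa$, depending only on $d$, with the following property. Let $f$ be a real polynomial of degree at most $n$, with $n\ge1$, and let $J$ be a unit cube. If $\int_J(1-\cos f)\le\varepsilon^2$ and $\varepsilon\le n^{-d}/\kappa$, then $\sup_J|f-2\pi j|\le\kappa n^{d+2}\varepsilon$ for some integer $j$.*

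*Proof.* Let $V=\max_i\sup_J|\partial_if|$, attained for $i=1$, say. By Markov's inequality, $|\partial_1f|\ge V/2$ on a subcube of side $\rho=1/(4dn^2)$. Along each line of this subcube in direction 1, $f$ moves monotonically through an interval of length at least $V\rho/2$, at speed at most $V$.

The integral of $1-\cos$ over an interval of length $s$ is at least a constant times $\min(s^3,s)$. Hence $\varepsilon^2$ is at least a constant times $\rho^d\min(V^2\rho^2,1)$. For large $\kappa$ this forces $V=O(n^{d+2}\varepsilon)$. Finally, $1-\cos f\le\varepsilon^2$ at some point of $J$, and there $f$ is within $O(\varepsilon)$ of $2\pi\mathbb Z$. $\square$

### 7.2 The Frequency Band of the Moments

The summary lies in $\mathbb Z\times\mathbb R^{D-1}$, where $D=L^{O(1)}$ and the integer coordinate is the spike count. A frequency for this group is a pair of real polynomials $(q,p)$ of degrees at most $m$ and $\ell$, with $|q(0)|\le\pi$ and $p(0)=0$. One frame has characteristic function

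$$\chi(q,p)=\mathbb E\,e^{i(yq-p)}=\mathbb E\exp\big(-\lambda(1-\cos q)+i(\lambda\sin q-p)\big).$$

Put $\omega=\exp(L^{2/3})$ and $\Omega=\{(q,p):|\chi(q,p)|\ge1-\omega/N\}$.

**Lemma 2.** *For each $(q,p)\in\Omega$ there is a constant $\alpha$ such that, on $G$,*

$$\lambda^{1/2}|q|\lesssim N^{-1/2}e^{u/2},\qquad|\lambda q-p-\alpha|\lesssim N^{-1/2}e^{u/2}. \tag{12}$$

*Consequently, $\lambda e^{-u}|q|\lesssim N^{-1/2}H$ on $G$.*

*Proof.* We first work on $G_0=\sqrt{U_0/U}\,G$, where $U_0=L-2L^{2/3}$. For $x\in G_0$, put $\varepsilon_x^2=\omega e^{u(x)}/N\le1/\omega$. The unit cube $J_x$ centered at $x$ lies in $B$ for large $N$. Across it, $\lambda$ and the stimulus density vary by factors $e^{O(\sqrt L)}$.

Let $\alpha=\arg\chi$. For $0\le s\le1$, the quantity $1-s\cos\vartheta$ is at least $1-s$ and at least $(1-\cos\vartheta)/2$. Applying this to $1-\operatorname{Re}(e^{-i\alpha}\chi)\le\omega/N$ gives

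$$\int_{J_x}\big(1-e^{-\lambda(1-\cos q)}\big)\le e^{O(\sqrt L)}\varepsilon_x^2, \tag{13}$$

$$\int_{J_x}\big(1-\cos(\lambda\sin q-p-\alpha)\big)\le e^{O(\sqrt L)}\varepsilon_x^2. \tag{14}$$

*The bound on $q$.* On $G_0$ we have $u\le U_0$ and $g\le cU_0$, so $\min(1,\lambda)e^{-u}\ge e^{-U_0-O(\sqrt L)}$. The integrand of (13) is at least $\min(1,\lambda)(1-\cos q)/3$. Thus $\int_{J_x}(1-\cos q)\le e^{O(\sqrt L)}/\omega$.

By Lemma 1, $q$ is within $o(1)$ of a multiple of $2\pi$ on $J_x$. This multiple does not depend on $x$, because $G_0$ is connected. It is zero, because $0\in G_0$ and $|q(0)|\le\pi$.

The integrand of (13) is therefore at least a constant times $\min(1,\lambda q^2)$. By Markov's inequality, $|q|\ge\frac12\sup_{J_x}|q|$ on a subcube of side $1/(4dm^2)$. Since $e^{O(\sqrt L)}\varepsilon_x^2=o(1)$, we get

$$\lambda(x)\sup_{J_x}q^2\le e^{O(\sqrt L)}\varepsilon_x^2. \tag{15}$$

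*The bound on $\lambda q-p$.* As $|h|=O(L)$ on $B$, Taylor expansion gives a polynomial $\tilde\lambda$ of degree $O(L)$ with $|\tilde\lambda/\lambda-1|\le N^{-3}$ there. Expanding the sine as well, $\lambda\sin q-p-\alpha$ is within $1/N$ of a polynomial of degree $O(L^2)$ on $J_x$. That polynomial also satisfies (14).

By Lemma 1, $\lambda\sin q-p-\alpha$ is within $e^{O(\sqrt L)}\varepsilon_x$ of a multiple of $2\pi$ at $x$. This multiple is again constant on $G_0$, and we absorb it into $\alpha$. Since $\lambda|q-\sin q|\le\lambda q^2$, (15) now gives both parts of (12) on $G_0$.

*Extension to $G$.* Take $x\in G$. For $t\in[1-L^{-1/6},\sqrt{U_0/U}]$, the point $tx$ lies in $G_0$, and its values of $u$ and $h$ differ from those at $x$ by $O(L^{5/6})$. The distance from $t=1$ to this interval is $O(L^{-1/6})$ times its length. By Chebyshev's inequality, a polynomial in $t$ of degree $O(L)$ grows by at most $e^{O(L^{11/12})}=N^{o(1)}$ from the interval to $t=1$.

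Apply this first to $q(tx)$ and then to $(\tilde\lambda q-p-\alpha)(tx)$. The bound on $q$ shows that replacing $\lambda$ by $\tilde\lambda$ costs less than $1/N$. This proves (12). The pair $(q,p+\alpha)$ is then admissible after multiplication by $N^{1/2-o(1)}$, which gives the last claim. $\square$

**Lemma 3.** *Uniformly for $x\in B$, we have $\delta(x)=O\big(N^{-2}+\sup_{(q,p)\in\Omega}|q(x)|\big)$.*

*Proof.* We show that frequencies outside $\Omega$ are negligible, and then use the smoothing argument behind Bernstein's inequality for band-limited functions.

*Decay at large frequencies.* We use the standard passage from sublevel sets to oscillatory integrals (see [17]). Let $f$ have degree at most $n=\max(m,\ell)$, and let $A(f)$ be its largest nonconstant coefficient in absolute value. On $[0,1]^d$, repeated use of Markov's inequality gives

$$V:=\max_i\sup|\partial_if|\ge(2n^2)^{-n}A(f).$$

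For the maximizing $i$, the Remez inequality bounds the volume of $\{|\partial_if|\le\sqrt V\}$ by $4dV^{-1/(2n)}$. On each line in direction $i$, the complement splits into $O(n)$ intervals on which $\partial_if$ is monotone. Integration by parts bounds the integral of $e^{if}$ over each by $O(V^{-1/2})$. Hence

$$\Big|\int_{[0,1]^d}e^{if}\Big|\le\min\big\{1,(A_0/A(f))^{1/(2n)}\big\},\qquad A_0=e^{O(n\log n)}. \tag{16}$$

*Frequencies outside $\Omega$.* The law of a frame contains two mixture components of constant weight, in which $x$ is uniform on $[0,1]^d$ and $y$ equals $0$ or $1$. Their characteristic functions are $\chi_0=\int e^{-ip}$ and $\chi_1=\int e^{i(q-p)}$. For some constant $\kappa_0>0$, each component occurs at least $\kappa_0N$ times in the last half of the frames, except with probability exponentially small in $N$.

Discarding that exceptional event from the law of $S'$ leaves a subprobability measure $\Pi$ with

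$$|\widehat\Pi|\le|\chi|^{N/3}\,|\chi_0\chi_1|^{\kappa_0N}.$$

We have $\max(A(p),A(q-p))\ge\frac12\max(A(p),A(q))$, and $\kappa_0N/(2n)\ge2D$ for large $N$. By (16), the integral of $|\chi_0\chi_1|^{\kappa_0N}$ over all frequencies is at most $\exp(L^{O(1)})$. Outside $\Omega$ we have $|\chi|^{N/3}\le e^{-\omega/3}$. Therefore

$$\int_{\Omega^c}|\widehat\Pi|\le e^{-\omega/4}. \tag{17}$$

*Smoothing.* Let $s=\max(N^{-2},\sup_\Omega|q(x)|)$. We may assume $s\le1$. Fix a real Schwartz function $F$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\sigma$ be the signed measure with mass $sF(sj)$ at $j\psi(x)$, for $j\in\mathbb Z$. Its total variation norm is $O(1)$, and shifting it by $\psi(x)$ changes it by at most $s\|F'\|_1$ in that norm. Poisson summation gives $\widehat\sigma=1$ on $\Omega$.

By (17) and Fourier inversion, $E=\Pi-\sigma*\Pi$ has a density bounded by $O(e^{-\omega/4})$ with respect to counting measure times Lebesgue measure. The first absolute moment of $|E|$ is at most $e^{O(L\log L)}$, because the stimuli lie in $B$ and all degrees are $O(L)$. So $|E|$ has mass $O(N^{-2})$ outside the centered box of side $e^{L^2}$. Inside the box its mass is at most $\exp(L^{O(1)}-\omega/4)$.

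The law of $S'$ is thus within $O(N^{-2})$ of $\sigma*\Pi$, which the shift changes by $O(s)$. $\square$

### 7.3 Lower Bound with Raw Stimulus Moments

*Proof of Theorem 2(a).* Since $\eta\le\beta$, it suffices by (6) to prove $H\lesssim N^{-\eta}$. Fix an admissible pair. Choose the unit top eigenvector $\mathbf e$ so that $b_0=b^\top\mathbf e\ge0$, and take $x_\perp\perp\mathbf e$ with $|x_\perp|\le1$.

Let $q_0(t)$ and $p_0(t)$ be the restrictions to the line $x_\perp+t\mathbf e$, and let $\|q_0\|$ be the coefficient norm. On this line, $\lambda=\exp(a_0+b_0t+ct^2/2)$ with $a_0$ bounded. Put $R=\sqrt{2L}$ and $A=L/4$. For $|t|\le R$ the line lies in $G$, so

$$|\lambda q_0-p_0|\le2e^{t^2/4}. \tag{18}$$

Let $t(z)=R(z+1/z)/2$ and $n=\max(\ell+m+1,\lceil L/2\rceil)$. Define

$$\Phi(z)=n\log z+A\big(cz^{-2}-(1-c)z^2\big)+Rz+b_0t(z).$$

As $N\to\infty$,

$$z\Phi'(z)/L\to\max(\nu,\tfrac12)-\tfrac12\big(cz^{-2}+(1-c)z^2\big).$$

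The limit has a simple zero at $\sqrt\zeta$, where $\zeta$ is the minimizer in (10). So $\Phi$ has a real critical point $z_0\to\sqrt\zeta$, and

$$(2c-1)A+\Phi(z_0)=(\eta+o(1))L. \tag{19}$$

Consider the integral around a circle centered at zero,

$$I=\frac1{2\pi i}\oint(\lambda q_0-p_0)(t(z))\;q_0\big(t(z_0^2/z)\big)\;z^ne^{-Az^2+Rz}\,\frac{dz}z.$$

It does not depend on the radius. The term containing $p_0$ contributes zero, because $n>\ell+m$. On $z=e^{i\theta}$ we have $t^2/4=A(1+\cos2\theta)$, so (18) gives

$$|I|\lesssim e^A\|q_0\|. \tag{20}$$

On $z=z_0e^{i\theta}$ the two factors involving $q_0$ are complex conjugates. Hence

$$I=\frac{e^{a_0+2cA+\Phi(z_0)}}{2\pi}\int_{-\pi}^{\pi}|q_0(t(z))|^2\,e^{\Phi(z)-\Phi(z_0)}\,d\theta.$$

On this circle,

$$\operatorname{Re}\Phi(z)-\Phi(z_0)=-\kappa_1A(1-\cos2\theta)-\kappa_2R(1-\cos\theta),$$

where $\kappa_1=cz_0^{-2}-(1-c)z_0^2$ and $\kappa_2=z_0+b_0(z_0+1/z_0)/2$. Both are bounded above and below by positive constants. The imaginary part of $\Phi$ is odd in $\theta$ with zero derivative at $0$, so it is $O(L|\theta|^3)$.

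It follows that $|e^{\Phi(z)-\Phi(z_0)}|$ is smaller than every negative power of $L$ for $|\theta|\ge L^{-2/5}$. For $|\theta|\le L^{-2/5}$ the real part of $e^{\Phi(z)-\Phi(z_0)}$ is positive, and for $|\theta|\le L^{-1/2}$ it is bounded below by a positive constant. Also

$$\int_{|\theta|\le L^{-1/2}}|q_0(t(z))|^2\,d\theta\ge L^{-O(1)}\|q_0\|^2.$$

To see this, recover the polynomial $z^mq_0(t(z))$, whose degree is at most the fixed number $2m$, by Lagrange interpolation from $2m+1$ equally spaced points on half of this arc. Then average over translations of the points.

Since $|q_0(t(z))|\le L^{O(1)}\|q_0\|$ on the whole circle, we conclude that $e^{2cA+\Phi(z_0)}\|q_0\|^2\lesssim|I|$. With (19) and (20), this gives $\|q_0\|\lesssim N^{-\eta}$.

The bound is uniform in $x_\perp$, so $|q|\lesssim N^{-\eta}$ on the unit ball. As $m$ is fixed, the same holds on $B$. Finally $\lambda e^{-u}\lesssim1$, so $H\lesssim N^{-\eta}$. $\square$

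### 7.4 Upper Bound with Raw Stimulus Moments

**Lemma 4.** *If $\nu>\frac12$ and $n/L\to\nu/2$, there is a polynomial $P$ of degree less than $n$ with $|e^{cv}-P(v)|\lesssim N^{\eta(\nu)}e^{v/2}$ on $[0,U]$.*

*Proof.* Put $A=U/4$ and $v=2A(1+\xi)$, with $\xi\in[-1,1]$. For large $N$ we have $n>A$. Then $d\varrho=(n-A\cos\theta)\,d\theta/\pi$ is a positive measure of mass $n$ on $[0,\pi]$. Choose $\theta_j$ with $\varrho[0,\theta_j]=j$, and set $\Gamma(s)=\prod_{j=1}^n(s-\cos\theta_j)$.

For $s=(z+1/z)/2$ with $0<|z|\le1$, we have $s-\cos\theta=(1-ze^{i\theta})(1-ze^{-i\theta})/(2z)$. Expanding the logarithm gives

$$\int\log|s-\cos\theta|\,d\varrho=-n\log(2|z|)+A\operatorname{Re}z.$$

For any function $f$, the difference between $\sum_jf(\theta_j)$ and $\int f\,d\varrho$ is at most the total variation of $f$. Let $\zeta<1$ solve (11). On the ellipse $|z|=\zeta$, the variation of $\log|s-\cos\theta|$ is $O(1)$, so

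$$|\Gamma(s)|^{-1}\lesssim(2\zeta)^ne^{-A\operatorname{Re}z}.$$

For $\xi\in[-1,1]$, use $f(\theta)=\log\max(|\xi-\cos\theta|,L^{-2})$. Its variation is $O(\log L)$. The truncation changes the integral by $O(1)$, since $\{\theta:|\xi-\cos\theta|<t\}$ has length $O(\sqrt t)$. Thus

$$|\Gamma(\xi)|\lesssim2^{-n}e^{A\xi}=2^{-n}e^{v/2-A}.$$

Let $P$ interpolate $e^{cv}$ at the zeros of $\Gamma$. Hermite's remainder formula on the ellipse gives

$$|e^{cv}-P(v)|=\Big|\frac1{2\pi i}\oint\frac{\Gamma(\xi)\,e^{2cA(1+s)}}{\Gamma(s)(s-\xi)}\,ds\Big|\lesssim e^{v/2}\,\zeta^n\exp\Big(A\big[2c-1+c/\zeta-(1-c)\zeta\big]\Big).$$

The right side is $N^{\eta+o(1)}e^{v/2}$. $\square$

*Proof of Theorem 2(b).* Let $\mathcal H_N$ be the set of quadratics within distance $L^{-1/2}$ of $\mathcal H^+$. For each $f\in\mathcal H_N$ we construct a polynomial $p_f$ such that $p_f\phi$ has degree at most $\ell$ and

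$$|e^f-p_f|\lesssim N^\eta e^{u/2}\qquad\text{on }B. \tag{21}$$

If $\nu\le\frac12$, then $\eta=\beta$ and $p_f=0$ suffices.

Otherwise write $f=cv(x)+f_0(x)$, where $v$ is a quadratic form with $0\le v\le u$, and $|f_0|=O(\sqrt L)$ on $B$. The Taylor polynomial of $e^{f_0}$ of order $n_0=\lceil L/\sqrt{\log L}\rceil$ in $f_0$ has error smaller than every negative power of $N$. Multiply it by $P(v(x))$ from Lemma 4, with $n=\lfloor\ell/2\rfloor-n_0$. The product has degree at most $\ell-2$ and satisfies (21).

Now compare the exact score with a function computable from $S$:

$$\Psi_0(f)=\frac1N\sum_i\big(y_i-e^{f(x_i)}\big)\phi(x_i),$$

$$\Psi_1(f)=\frac1N\sum_i\big(y_i-p_f(x_i)\big)\phi(x_i)-\mathbb E\big[(e^f-p_f)\phi\big].$$

Their difference is an average of independent centered terms. By (21), each term has variance $\lesssim N^{2\eta}$ and magnitude $\lesssim N^{\eta+1/2}$. Take an $N^{-\kappa}$-net of $\mathcal H_N$ of polynomial size, where $\kappa$ is a large constant. Bernstein's concentration inequality and a union bound give

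$$\|\Psi_1-\Psi_0\|\le N^{\eta-1/2+\epsilon/2}$$

on the whole net, with probability tending to one.

Also with probability tending to one, the frames with $|x_i|\le1$ ensure $-\nabla\Psi_0(f)\succeq c_0I$ for all $\|f\|\le M+1$, for a constant $c_0>0$. At the true $h$, the score has mean zero and covariance $\mathbb E[\lambda\phi\phi^\top]/N=O(1/N)$. Hence $h_{\rm MLE}$ exists, lies within $O_P(N^{-1/2})$ of $h$, and belongs to $\mathcal H_N$, all with probability tending to one.

The Lipschitz constant of $\Psi_0$ on $\mathcal H_N$ is $N^{O(1)}$. For large $\kappa$, the net point nearest $h_{\rm MLE}$ therefore has $\|\Psi_0\|\le N^{\eta-1/2}$. Let $\hat h$ minimize $\|\Psi_1\|$ over the net. Then

$$c_0\|\hat h-h_{\rm MLE}\|\le\|\Psi_0(\hat h)\|\le3N^{\eta-1/2+\epsilon/2}.$$

All these bounds are uniform over $h\in\mathcal H^+$. $\square$

*Proof of Theorem 2(c).* For $\|f\|\le M+1$, let $p_f$ be the Taylor polynomial of $e^f$ with enough terms to give error at most $1/N$ on $B$. Since $|f|=O(L)$ there, its degree is $O(L)$, with a constant depending only on $M$ and $d$. Repeat the preceding argument with $\mathcal H_N$ replaced by this ball and $\eta$ replaced by $-1$. $\square$
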